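# When Iterative Thresholding Finds the Global Minimizer of a Tikhonov Functional with Sublinear $l^q$ Penalty Term

Claude

*Autonomous unpublished manuscript*

**Abstract**

The classical regularization theory for Tikhonov functionals with an $l^q$ penalty, $0<q<1$, concerns global minimizers, whereas computations rely on local methods such as iterative thresholding. It is proved that, for every injective bounded linear operator from $l^2$ to a Hilbert space, every non-zero sparse solution, and every fixed initial guess, iterative thresholding with the usual step size converges to the unique global minimizer. The regularization parameter $\alpha$ has to be small enough, and the noise level at most a small multiple of $\alpha^{1/(2-q)}$. No restricted isometry, coherence, or source condition is needed, although spurious fixed points may exist for all small $\alpha$. The result extends to non-linear operators on a ball in which the derivative is Lipschitz and the tangential cone condition holds. Sparsity is also necessary: for each non-sparse solution and a generic compact injective operator, the limiting error of the iteration started at zero is unbounded as $\alpha\to0$, even for exact data.

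**MSC:** 65J20; 65J22, 65K10, 90C26.

## 1 Introduction and Statement of the Results

Consider an ill-posed equation $G(u)=v$, where $u\in l^2$ is a sequence of basis coefficients and $G$ takes values in a Hilbert space $V$. Suppose that only data $v^\delta$ with $\|v^\delta-v\|\le\delta$ are known. If the solution $u^\dagger$ is *sparse*, that is, finitely supported, it can be approximated by minimizing

$$\mathcal T(u):=\|G(u)-v^\delta\|^2+\alpha\mathcal R(u),\qquad \mathcal R(u):=\sum_{i\in\mathbb N}|u_i|^q,\qquad 0<q<1 .$$

Grasmair [8] proved that this is a regularization method. For $\alpha\sim\delta$ he obtained the rate $O(\delta)$, assuming a non-linearity condition and that the unit vectors $e_i$ lie in the range of $G'(u^\dagger)^*$. Related results and weaker assumptions can be found in [1, 9, 15]. All of them concern global minimizers of $\mathcal T$, and finding these is strongly NP-hard for general matrices [4].

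A standard method in practice is *iterative thresholding*,

$$u^{k+1}\in H_\alpha\Big(u^k-G'(u^k)^*\big(G(u^k)-v^\delta\big)\Big),\qquad H_\alpha(z):=\operatorname*{arg\,min}_{t\in\mathbb R}\big\{(t-z)^2+\alpha|t|^q\big\}, \tag{1}$$

where $H_\alpha$ acts on each coordinate and ties are broken arbitrarily. For $1\le q\le2$ and linear $G$, Daubechies, Defrise, and De Mol [5] showed that (1) converges to a minimizer and that this limit regularizes the equation.

For $q<1$ much less is known. Bredies, Lorenz, and Reiterer [2] proved convergence to points satisfying necessary optimality conditions. Zeng, Lin, and Xu [16] raised the question whether the limit is a global or a local minimizer, and gave conditions for the latter; see also [3]. Approximate recovery by variants of (1) has been proved under the restricted isometry property [11]. Related results for other concave penalties use restricted eigenvalue or restricted convexity conditions [6, 12]. Such hypotheses exclude every compact operator $A$ on $l^2$, because $\|Ae_i\|\to0$. In the ill-posed setting, Ramlau and Zarzer [14] reach the global minimizer in a special case by a different algorithm, and Obmann and Haltmeier [13] study regularization by a relaxed type of critical point. No earlier result seems to identify the limit of (1) for a general injective operator.

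This paper shows that the limit is the global minimizer if the solution is sparse, the operator is injective, and $\alpha$ and $\delta^{2-q}/\alpha$ are small (see Thm. 2 and Cor. 3). The reason is not that the other fixed points disappear, for they need not (see Prop. 6). If the solution is not sparse, the regularization theorem of [5] fails for $q<1$, and it does so for a generic compact operator (see Thm. 7).

The following assumptions are used throughout:

- The space $V$ is a real Hilbert space, and $\|\cdot\|$ is the norm of $l^2$ or $V$, or the operator norm.
- The parameters satisfy $0<q<1$ and $\alpha>0$. We write $\tau:=\alpha^{1/(2-q)}$.
- We have $G(u^\dagger)=v$, and $G$ is Fréchet differentiable near the ball $B:=\{u\in l^2:\|u-u^\dagger\|\le\rho\}$. There exist $0\le\eta<1$ and $\Lambda\ge0$ such that, for all $u,w\in B$,

$$\begin{gathered}\|G(u)-G(w)-G'(w)(u-w)\|\le\eta\,\|G(u)-G(w)\|,\\ \|G'(u)-G'(w)\|\le\Lambda\|u-w\|,\qquad \|G'(u)\|^2\le1-\eta .\end{gathered} \tag{2}$$

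**Remark 1.** The first inequality in (2) is the tangential cone condition [10]. The last one only fixes the step size: a step size $\mu$ amounts to replacing $(G,v^\delta,\alpha)$ by $(\sqrt\mu\,G,\sqrt\mu\,v^\delta,\mu\alpha)$. Every linear operator of norm at most one satisfies (2) with $\eta=\Lambda=0$ and arbitrary $\rho$. In contrast to [8], we treat only quadratic data terms in Hilbert spaces, which is the setting of (1). ■

**Theorem 2 (Global Minimization).** *Let $u^\dagger\ne0$ be sparse with support $I$, and assume that*

$$e_i\in\overline{\operatorname{Range}\big(G'(u^\dagger)^*\big)}\qquad\text{for every } i\in I . \tag{3}$$

*Then there exist $\alpha_0,c\in(0,1]$, $C\ge1$, and $\lambda\in(0,1)$ such that the following hold for every $\alpha\le\alpha_0$, every $v^\delta$ with $\|v^\delta-v\|\le\delta$, and every sequence (1) with $u^0\in B$.*

1. *If $\delta^2\le c\alpha$, then the sequence stays in $B$ and*
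$$\limsup_{k\to\infty}\|u^k-u^\dagger\|\le C\big(\delta+\alpha+(\delta^2/\alpha)^{1/q}\big).$$
2. *If $\delta\le c\tau$, then $\mathcal T$ has exactly one minimizer $u_\alpha^\delta$ over $B$. Its support is $I$, and $\|u_\alpha^\delta-u^\dagger\|\le C(\delta+\alpha)$.*
3. *If $\delta\le c\tau$, then $u^k\to u_\alpha^\delta$. More precisely, for all $k\ge C\big(1+\|u^0-u^\dagger\|^{2-q}/\alpha\big)$,*
$$\operatorname{supp}u^k=I,\qquad\|u^k-u^\dagger\|\le\tau,\qquad\|u^{k+1}-u_\alpha^\delta\|\le\lambda\|u^k-u_\alpha^\delta\| .$$

*Proof.* See Section 2. □

Condition (3) is the range condition of [8], restricted to $I$ and with the range replaced by its closure. It says that all elements of the kernel of $G'(u^\dagger)$ vanish on $I$, and so it holds whenever $G'(u^\dagger)$ is injective. The error bound in Item 2 is of the type known from [8, 9]. The main assertion is Item 3.

**Corollary 3 (Linear Operators).** *Let $G=A\colon l^2\to V$ be linear and injective with $\|A\|\le1$. Let $u^\dagger\neq0$ be sparse and $u^0\in l^2$ arbitrary. Assume that $\alpha=\alpha(\delta)$ satisfies $\alpha\to0$ and $\delta^{2-q}/\alpha\to0$ as $\delta\to0$. Then, for all sufficiently small $\delta$, the functional $\mathcal T$ has a unique global minimizer on $l^2$, and (1) converges to it. For $\alpha\sim\delta$, the error of the limit is $O(\delta)$.*

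*Proof.* If $\delta^2\le\alpha$ and $\mathcal T(u)\le\mathcal T(u^\dagger)$, then $\|u\|^q\le\mathcal R(u)\le\mathcal R(u^\dagger)+1$. Apply Theorem 2 with a ball that contains $u^0$ and all $u$ satisfying this bound. □

**Remark 4.** Theorem 2 has a quantitative form. Let $P$ be the projection onto the coordinates in $I$, and set

$$Q:=\mathrm{Id}-P,\qquad A:=G'(u^\dagger),\qquad m:=\min_{i\in I}|u_i^\dagger|,\qquad b:=|I|^{1/2}m^{q-1}.$$

The proof uses (3) only through an inequality

$$\|Ph\|\le\kappa\|Ah\|+\varepsilon\|Qh\|\qquad\text{for all }h\in l^2, \tag{4}$$

where $\varepsilon\ge0$ and $\kappa$ satisfy

$$4\rho\varepsilon\le m,\qquad 4b(2\rho)^{1-q}\varepsilon\le1,\qquad\kappa\ge1+\varepsilon . \tag{5}$$

The constants depend only on $q,\eta,\Lambda,\rho,\kappa,|I|,m$, and $\|u^\dagger\|_1$. The same proof works in $\mathbb R^N$, with no further dependence on $N$. Since $\alpha_0$ depends on the unknown solution, there is no conflict with [4]. Three consequences are worth noting.

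First, let $A$ be injective merely on the range of $P$. Then $\|Ph\|\le\kappa_0\|APh\|\le\kappa_0\|Ah\|+\kappa_0\|Qh\|$ for some $\kappa_0$. Hence the theorem holds without (3) on a sufficiently small ball, whose radius does not depend on $\alpha$ or $\delta$.

Second, let $G$ be linear and satisfy the range condition of [8]. Then one can take $\varepsilon=0$, and the proof gives the same constants for all $\rho\ge1$. Thus $\alpha_0$ does not depend on the initial guess.

Third, for linear operators on $\mathbb R^N$, condition (3) is necessary for Item 1 to hold for every $\rho$. If (3) fails at $i\in I$, then some solution of $Au=v$ vanishes at $i$. Take such a solution $u'$ with minimal support. Then $A$ is injective on the vectors with this support. By the first observation, the iteration with exact data and $u^0=u'$ ends within $O(\alpha)$ of $u'\ne u^\dagger$. (If $u'=0$, it is constant.) ■

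**Remark 5.** Item 3 also bounds the cost of continuation. Perform $\lceil C(1+\rho^{2-q}/\alpha_0)\rceil$ steps with $\alpha_0$, and then $\lceil3C\rceil$ steps with each of $\alpha_0/2,\alpha_0/4,\dots$, until $\alpha\sim\delta$. Each stage ends with $\|u^k-u^\dagger\|^{2-q}\le\alpha$, so Item 3 applies to the next one. Together with the final linear convergence, this gives the accuracy $O(\delta)$ after $O(\log(1/\delta))$ steps. ■

In general, $\alpha_0$ has to depend on the size of the initial guess.

**Proposition 6 (Spurious Fixed Points).** *There exists a compact injective operator $A\colon l^2\to l^2$ with $\|A\|<1$ such that, for $u^\dagger=e_1$, exact data, and every sufficiently small $\alpha$, the iteration (1) has a fixed point $u_\alpha$ whose first coordinate vanishes. Moreover, $\|u_\alpha\|\to\infty$ as $\alpha\to0$.*

*Proof.* See Section 2. □

The last result concerns non-sparse solutions. For a linear operator $A$, consider (1) with $G=A$, exact data $v^\delta=Au^\dagger$, and $u^0=0$. Define

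$$E(A,\alpha):=\inf\ \liminf_{k\to\infty}\|u^k-u^\dagger\|,$$

where the infimum is taken over all ways of breaking ties. Let $\mathcal K$ be the set of compact operators $l^2\to V$ of norm at most one. It is a complete metric space for the operator norm.

**Theorem 7 (Divergence).** *Let $V$ be infinite dimensional, and assume that $u^\dagger\in l^2$ is not sparse.*

1. *Every $A$ in a dense $G_\delta$ subset of $\mathcal K$ is injective and satisfies $\limsup_{\alpha\to0}E(A,\alpha)=\infty$.*
2. *If $|u_i^\dagger|\ge K^{-i}$ for some $K>1$ and all $i\in\mathbb N$, then some injective $A\in\mathcal K$ satisfies $\lim_{\alpha\to0}E(A,\alpha)=\infty$.*

*Proof.* See Section 2. □

**Remark 8.** Together, Theorems 2 and 7 give a characterization. A non-zero $u^\dagger\in l^2$ is recovered by (1) from $u^0=0$, as $\alpha\to0$ and $\delta^2/\alpha\to0$, for every injective linear operator of norm at most one, if and only if it is sparse.

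In Item 2 of Theorem 7, no choice of $\alpha$ makes the limit of the iteration converge to $u^\dagger$. Exact data are admissible for every $\delta$, and convergence would force $\alpha\to0$, since non-zero entries of the iterates have modulus at least $(1-q)\tau$. For $u_i^\dagger=2^{-i}$, the global minimizers nevertheless converge to $u^\dagger$ by [8, Thm. 2].

Theorem 7 makes no claim about early stopping. Also, for linear operators, a non-sparse perturbation $w$ of a sparse solution can be treated as additional noise of size $\|Aw\|$. Theorem 2 then applies as long as $\alpha$ is not too small. ■

## 2 Proofs

### Thresholding

The following properties of $H_\alpha$ are known (cf. [2]). We include the short proof.

**Lemma 9.** *Let $z\in\mathbb R$ and $t\in H_\alpha(z)$. Then $t$ lies between $0$ and $z$, and $|z-t|\le\tau$. If $t\ne0$, then*

$$z-t=\tfrac{\alpha q}{2}|t|^{q-1}\operatorname{sgn}t,\qquad|t|\ge(1-q)\tau,\qquad|z|>\tau/2 .$$

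*In particular, $|t|\ge s/2>0$ implies $|z-t|\le\alpha q\,s^{q-1}$.*

*Proof.* By symmetry let $z\ge0$. Clearly $0\le t\le z$. Compare $t$ with $t+\tau$. Since $(t+\tau)^q\le t^q+\tau^q$ and $\alpha\tau^q=\tau^2$, minimality gives $0\le2\tau^2-2\tau(z-t)$, that is, $z-t\le\tau$.

For $t>0$, the formula for $z-t$ is the first order condition. Comparison with $0$ gives $2z\ge t+\alpha t^{q-1}$. One of these two positive summands is at least $\tau$, so $z>\tau/2$. Inserting the formula for $z$ gives $t^{2-q}\ge(1-q)\alpha$, and hence $t\ge(1-q)\tau$. □

For linear $G=A$ with $\|A\|\le1$ we also use the surrogate functional of [5]. With $z=u-A^*(Au-v^\delta)$,

$$\mathcal T(w)\le\mathcal T(w)+\|w-u\|^2-\|A(w-u)\|^2=\|w-z\|^2+\alpha\mathcal R(w)+\mathrm{const}(u), \tag{6}$$

with equality for $w=u$. In particular, $\mathcal T(u^k)$ is non-increasing along (1).

### Global Minimization

The proof of Theorem 2 does not use the decrease of $\mathcal T$. It follows the distance to $u^\dagger$, as in the analysis of Landweber iteration in [10]. Thresholding can increase this distance only through the finitely many coordinates in $I$. While the residual is large, the Landweber step gains more than is lost in this way. When the residual is small, (4) keeps these coordinates far above the threshold, where the loss is much smaller.

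We first derive (4) from (3). The idea of replacing a range condition by an approximate one that follows from injectivity was used for $l^1$-regularization by Flemming and Gerth [7]. Fix $\varepsilon>0$ satisfying the first two inequalities in (5), and choose $w_i\in V$ with

$$\sum_{i\in I}\|e_i-A^*w_i\|^2\le\Big(\frac{\varepsilon}{1+\varepsilon}\Big)^2 .$$

Since $h_i=\langle w_i,Ah\rangle+\langle e_i-A^*w_i,h\rangle$, we have

$$\|Ph\|\le\Big(\sum_{i\in I}\|w_i\|^2\Big)^{1/2}\|Ah\|+\frac{\varepsilon}{1+\varepsilon}\big(\|Ph\|+\|Qh\|\big).$$

Multiplication by $1+\varepsilon$ gives (4), and $\kappa$ can be increased so that (5) holds.

For $u\in B$, write $h:=u-u^\dagger$ and $r:=G(u)-v^\delta$. By (2), $\|Ah\|\le2(\|r\|+\delta)$. Thus (4) and (5) give

$$\|Ph\|\le2\kappa(\|r\|+\delta)+\varepsilon\|Qh\|,\qquad\|h\|\le2\kappa(\|r\|+\delta)+\kappa\|Qh\| . \tag{7}$$

Define

$$\gamma:=1-\eta,\qquad r_0:=\frac{m}{24\kappa},\qquad c_1:=\frac{\gamma q}{648\kappa^2},\qquad\Delta:=\frac{10\delta^2+81b^2\kappa^2\alpha^2}{\gamma},$$

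and $\varphi(t):=\min\{t^2,\alpha t^q\}$. Note that $\varphi(t)=t^2$ for $t\le\tau$ and $\varphi(t)=\alpha t^q$ for $t\ge\tau$.

**Lemma 10.** *Assume (4), (5), and*

$$8\delta^2\le3\gamma\rho^2,\qquad2\kappa\delta+\tau\le m/8,\qquad8\tau\|u^\dagger\|_1\le\gamma r_0^2 . \tag{8}$$

*If $u^+$ arises from $u\in B$ by one step of (1), then*

$$\|u^+-u^\dagger\|^2\le\|u-u^\dagger\|^2-c_1\varphi\big(\|u-u^\dagger\|\big)+\Delta . \tag{9}$$

*Proof.* Set $z:=u-G'(u)^*r$, $g:=z-u^+$, and $h^+:=u^+-u^\dagger$. By (2), $\|G'(u)h-r\|\le\eta\|r\|+2\delta$. Therefore $\langle r,G'(u)h\rangle\ge\gamma\|r\|^2-2\delta\|r\|$. Since $\|G'(u)^*r\|^2\le\gamma\|r\|^2$, it follows that

$$\|z-u^\dagger\|^2\le\|h\|^2-\gamma\|r\|^2+4\delta\|r\|\le\|h\|^2-\frac\gamma2\|r\|^2+\frac{8\delta^2}{\gamma}. \tag{10}$$

Define

$$x:=\|Qu^+\|,\qquad y:=\|r\|+\|g\|,\qquad D:=\frac\gamma2\|r\|^2+\|g\|^2+\alpha qx^q .$$

Then $D\ge\gamma y^2/4+\alpha qx^q$. By Lemma 9, (8), and (10), we have $x\le\|Qz\|\le\|z-u^\dagger\|\le2\rho$. Lemma 9 also shows that

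$$2\langle Qg,Qh^+\rangle=\alpha q\,\mathcal R(Qu^+)\ge\alpha qx^q .$$

Expanding $\|z-u^\dagger\|^2=\|h^+\|^2+2\langle g,h^+\rangle+\|g\|^2$ in (10), we obtain

$$\|h^+\|^2\le\|h\|^2-D+\frac{8\delta^2}{\gamma}-2\langle Pg,Ph^+\rangle . \tag{11}$$

Moreover, $\|h^+-h\|\le y$, and hence $\|Qh\|\le x+y$. Thus (7) yields

$$\|Ph^+\|\le3\kappa(y+\delta)+\varepsilon x,\qquad\|h\|\le3\kappa(x+y+\delta). \tag{12}$$

We claim that

$$-2\langle Pg,Ph^+\rangle\le\frac D2+\delta^2+\frac{81b^2\kappa^2\alpha^2}{\gamma}. \tag{13}$$

Assume first that $\|r\|\ge r_0$. Since $g_iu_i^+\ge0$ and $|g_i|\le\tau$, condition (8) gives

$$-2\langle Pg,Ph^+\rangle\le2\langle g,u^\dagger\rangle\le2\tau\|u^\dagger\|_1\le\gamma r_0^2/4\le D/2 .$$

Now assume that $\|r\|<r_0$. For $i\in I$, it follows from (5), (7), and (8) that

$$|u_i^+-u_i^\dagger|\le\|Ph\|+\|r\|+\tau\le3\kappa r_0+\varepsilon\rho+2\kappa\delta+\tau\le m/2 .$$

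Hence $|u_i^+|\ge m/2$, and Lemma 9 gives $\|Pg\|\le\alpha qb$. By (5) and $x\le2\rho$, we have $4b\varepsilon x\le x^q$. Using (12), we conclude that

$$-2\langle Pg,Ph^+\rangle\le6\alpha b\kappa(y+\delta)+\frac{\alpha q}{2}x^q\le\frac\gamma8y^2+\frac{\alpha q}{2}x^q+\delta^2+\Big(\frac{72}{\gamma}+9\Big)b^2\kappa^2\alpha^2 .$$

This proves (13) in both cases.

By (12), one of the numbers $x,y,\delta$ is at least $\|h\|/(9\kappa)$. In each of the three cases, $2c_1\varphi(\|h\|)\le D+\delta^2$. Inserting this and (13) into (11) gives (9). □

*Proof (of Theorem 2).* The constants $c$ and $\alpha_0$ will be decreased finitely many times. If they are small and $\delta^2\le c\alpha$, then (8) holds. Note that $\delta\le c\tau$ implies $\delta^2\le c\alpha$.

*Step 1: Convergence to a small ball.* Define $t_*$ by $c_1\varphi(t_*)=2\Delta$. Then

$$t_*=\max\Big\{\Big(\frac{2\Delta}{c_1}\Big)^{1/2},\Big(\frac{2\Delta}{c_1\alpha}\Big)^{1/q}\Big\}\le C\big(\delta+\alpha+(\delta^2/\alpha)^{1/q}\big),$$

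so we may assume that $t_*\le\rho$. Write $d_k:=\|u^k-u^\dagger\|$. If $t_*\le d_k\le\rho$, then (9) gives

$$d_{k+1}^2\le d_k^2-\frac{c_1}{2}\varphi(d_k)\le d_k^2-\Delta . \tag{14}$$

If $d_k\le t_*$, then (9) gives $d_{k+1}\le t_*$, because $t\mapsto t^2-c_1\varphi(t)$ is increasing. Thus the sequence stays in $B$, and $d_k\le t_*$ for all large $k$. This proves Item 1.

*Step 2: Identification of the support.* From now on let $\delta\le c\tau$, and set $\theta:=(1-q)/2$. Since $\alpha/\tau\to0$ as $\alpha\to0$, we may assume that $\tau\le\rho$ and $(2\Delta/c_1)^{1/2}\le\theta\tau/2$. Then

$$36\kappa\sqrt\Delta\le t_*=(2\Delta/c_1)^{1/2}\le\theta\tau/2,\qquad t_*\le C(\delta+\alpha). \tag{15}$$

Consider the compact convex set

$$Z:=\{u\in l^2:Qu=0,\ \|u-u^\dagger\|\le\theta\tau\}\subset B .$$

By (8), every $u\in Z$ satisfies $|u_i|\ge m/2$ for $i\in I$.

As long as $d_k\ge\tau$, inequality (14) and the concavity of $t\mapsto t^{1-q/2}$ give

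$$d_{k+1}^{2-q}\le d_k^{2-q}-c_1\alpha/4 .$$

As long as $\theta\tau\le d_k\le\tau$, it gives $d_{k+1}^2\le(1-c_1/2)d_k^2$. Also, $d_{k+1}\le\max\{d_k,t_*\}$ for every $k$. Hence, for a suitable $C\ge1$, we have $d_k\le\theta\tau$ for all $k\ge k_0:=C(1+d_0^{2-q}/\alpha)$. For these $k$, every non-zero entry of $u^k$ has modulus at least $2\theta\tau$ by Lemma 9. Thus $Qu^k=0$, and $u^k\in Z$.

*Step 3: Location of the minimizers.* Let $u\in B$ satisfy $\mathcal T(u)\le\mathcal T(u^\dagger)$, and now write $x:=\|Qu\|$. The inequality $|s|^q-|t|^q\le|s|^{q-1}|s-t|$, valid for $s\ne0$, shows that $\mathcal R(u^\dagger)-\mathcal R(Pu)\le b\|Ph\|$. With (5) and (7) we obtain

$$\|r\|^2+\alpha x^q\le\delta^2+\alpha b\|Ph\|\le\delta^2+2\alpha b\kappa(\|r\|+\delta)+\frac\alpha4x^q .$$

Young's inequality gives $\|r\|^2+\alpha x^q\le4\delta^2+6b^2\kappa^2\alpha^2\le\Delta$. In particular $\varphi(x)\le\Delta=\varphi(\sqrt\Delta)$. So each of $\|r\|,x,\delta$ is at most $\sqrt\Delta$, and (7) and (15) give $\|h\|\le5\kappa\sqrt\Delta\le t_*$. Hence $Pu\in Z$.

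The operator $G$ is $1$-Lipschitz on $B$. If $x>0$, then

$$\mathcal T(Pu)-\mathcal T(u)\le x\,(2\|r\|+x)-\alpha x^q<0,$$

because $2\|r\|+x\le3\sqrt\Delta<\tau\le\alpha x^{q-1}$. Consequently, the minimizers of $\mathcal T$ over $B$ are exactly its minimizers over $Z$. These exist by compactness. They lie within distance $t_*<\theta\tau$ of $u^\dagger$, and so in the relative interior of $Z$.

*Step 4: Contraction on $Z$.* For $u\in Z$ define

$$F(u):=u-PG'(u)^*\big(G(u)-v^\delta\big),\qquad\psi(u):=\frac{\alpha q}{2}\sum_{i\in I}|u_i|^{q-1}\operatorname{sgn}(u_i)\,e_i .$$

By Step 3, every minimizer $\bar u$ satisfies $\bar u+\psi(\bar u)=F(\bar u)$. By Step 2 and Lemma 9, $u^{k+1}+\psi(u^{k+1})=F(u^k)$ for $k\ge k_0$.

The map $\psi$ is Lipschitz on $Z$ with constant at most $\alpha m^{q-2}$. For $u,w\in Z$ we have

$$\begin{aligned}&G'(u)^*\big(G(u)-v^\delta\big)-G'(w)^*\big(G(w)-v^\delta\big)-A^*A(u-w)\\&\quad=(G'(u)-A)^*\big(G(u)-G(w)\big)+A^*\big(G(u)-G(w)-A(u-w)\big)\\&\qquad+(G'(u)-G'(w))^*\big(G(w)-v^\delta\big).\end{aligned}$$

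The norm of the right hand side is at most $4\Lambda\tau\|u-w\|$. On the range of $P$, inequality (4) gives $\kappa^{-1}\|h\|\le\|Ah\|\le\|h\|$. Therefore $F$ is Lipschitz on $Z$ with constant at most $1-\kappa^{-2}+4\Lambda\tau$.

Set $\lambda:=1-1/(2\kappa^2)$. For small $\alpha_0$, we have $\alpha m^{q-2}<1$ and

$$1-\kappa^{-2}+4\Lambda\tau\le\lambda\,(1-\alpha m^{q-2}).$$

Subtracting the equations for two minimizers shows that they coincide. Together with (15), this proves Item 2. Subtracting the equations for $u^{k+1}$ and $\bar u$ gives $\|u^{k+1}-\bar u\|\le\lambda\|u^k-\bar u\|$ for $k\ge k_0$. Together with Step 2, this proves Item 3. □

### Spurious Fixed Points

*Proof (of Proposition 6).* Define

$$Ae_1:=\frac{e_1}{2},\qquad Ae_n:=\frac{e_1+2^{-n}e_n}{2n}\quad\text{for }n\ge2 .$$

This operator is injective and has Hilbert–Schmidt norm less than one. The data are $v=Ae_1$.

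Let $u_\alpha$ minimize $\mathcal T$ on the subspace $\{u_1=0\}$. Such a minimizer exists, since $\mathcal T$ is coercive and weakly lower semicontinuous on $l^2$. With $n=\lceil\log_2(1/\alpha)\rceil$ we have

$$\mathcal T(u_\alpha)\le\mathcal T(ne_n)=4^{-n-1}+\alpha n^q=o(\tau)\qquad\text{as }\alpha\to0 .$$

Let $z:=u_\alpha-A^*(Au_\alpha-v)$. By (6), $u_\alpha$ also minimizes $\|w-z\|^2+\alpha\mathcal R(w)$ on the subspace. Hence $(u_\alpha)_j\in H_\alpha(z_j)$ for all $j\ge2$. By Lemma 9, the remaining coordinate of $z$ is

$$z_1=\langle v,v-Au_\alpha\rangle=\|v-Au_\alpha\|^2+\langle u_\alpha,z-u_\alpha\rangle=\|v-Au_\alpha\|^2+\frac{\alpha q}{2}\mathcal R(u_\alpha).$$

Thus $0\le z_1\le\mathcal T(u_\alpha)\le\tau/2$ for small $\alpha$. It follows that $H_\alpha(z_1)=\{0\}$, so $u_\alpha$ is a fixed point.

If $u_\alpha$ were bounded along a sequence $\alpha\to0$, then Item 1 of Theorem 2 would give $u_\alpha\to e_1$ along this sequence. This is impossible, as the first coordinate vanishes. □

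### Divergence

Block diagonal matrices have been used in [17] to produce bad local minimizers in sparse regression. Here we need a block of three coordinates in which the whole orbit of zero can be controlled. The first coordinate lifts the second above the threshold. The third never passes the threshold, and the second compensates for its absence by becoming large.

In the following lemma, $x,y,z$ denote the three coordinates. Let $0<x^\dagger,y^\dagger,z^\dagger\le L$, $0<\sigma\le1/2$, and $0<\beta\le1/4$. Set

$$\xi:=x^\dagger/L,\qquad\zeta:=z^\dagger/L,\qquad p:=\sigma^2\xi^2,\qquad a:=\beta^2\zeta^2,$$

and define

$$M(x,y,z):=\big(\sigma(x+\xi y),\ \beta(\zeta y+z),\ \beta z\big).$$

The matrix $M$ is injective, and $\|M\|^2\le2\sigma^2+3\beta^2<1$.

**Lemma 11.** *Assume that*

$$12\beta^2z^\dagger\le\tau\le pL/2,\qquad4\alpha(pL)^{q-1}\le aL, \tag{16}$$

*and let $\nu:=\min\{\tau/4,aL/8\}$. Let $(x_0,y_0,z_0)=0$ and*

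$$(x_{k+1},y_{k+1},z_{k+1})\in H_\alpha\Big((x_k,y_k,z_k)-M^*M(x_k-x^\dagger,y_k-y^\dagger,z_k-z^\dagger)+n_k\Big),$$

*where $\|n_k\|_\infty\le\nu$. Then $\liminf_{k\to\infty}y_k\ge y^\dagger+L/2$.*

*Proof.* Set $Y:=y^\dagger+L$, $w_k:=Y-y_k$, and $W:=(1-p)Y$. Then $Y\le2L$ and $W\ge3L/4$. If $z_k=0$, the three arguments of $H_\alpha$ are, up to errors of modulus at most $\nu$,

$$(1-\sigma^2)x_k+\sigma^2\xi w_k,\qquad Y-(1-p-a)w_k-\sigma^2\xi x_k,\qquad\beta^2(\zeta w_k+z^\dagger).$$

We show by induction that, for all $k\ge1$,

$$z_k=0,\qquad|x_k|\le\xi W+\nu/\sigma^2,\qquad|w_k|\le W . \tag{17}$$

Assume that $k=0$, so that $x_k=z_k=0$ and $w_k=Y$, or that (17) holds for $k$.

The third argument has modulus at most $3\beta^2z^\dagger+\nu\le\tau/2$. Hence $z_{k+1}=0$ by Lemma 9. Next,

$$|x_{k+1}|\le(1-\sigma^2)|x_k|+\sigma^2\xi|w_k|+\nu\le\xi W+\nu/\sigma^2, \tag{18}$$

where for $k=0$ we use $\sigma^2\le1-p$. The second argument differs from $Y$ by at most

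$$(1-p-a)|w_k|+\sigma^2\xi|x_k|+\nu\le(1-a)W+2\nu\le W .$$

It is therefore at least $pY\ge pL\ge2\tau$. By Lemma 9, $y_{k+1}\ge pL/2$, and thresholding changes this argument by at most $\alpha(pL)^{q-1}\le aL/4$. Consequently,

$$|w_{k+1}|\le(1-p-a)|w_k|+\sigma^2\xi|x_k|+\nu+\frac{aL}{4}\le(1-a)W+\frac{aL}{2}\le W . \tag{19}$$

This proves (17).

Let $\bar x$ and $\bar w$ be the upper limits of $|x_k|$ and $|w_k|$. The first inequality in (18) gives $\bar x\le\xi\bar w+\nu/\sigma^2$. The first inequality in (19) then gives $a\bar w\le2\nu+aL/4\le aL/2$. Since $y_k-y^\dagger=L-w_k$, the assertion follows. □

*Proof (of Theorem 7).* Changing the signs of coordinates commutes with thresholding and acts isometrically on $\mathcal K$. We may therefore assume that $u_i^\dagger\ge0$ for all $i$.

*Item 1.* Let $\mathcal K_0$ consist of the operators in $\mathcal K$ that depend on only finitely many coordinates. By compactness of the elements of $\mathcal K$, this subset is dense. For $n\in\mathbb N$, let $\mathcal O_n$ be the interior in $\mathcal K$ of

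$$\{A\in\mathcal K:E(A,\alpha)\ge n\text{ for some }\alpha<1/n\}.$$

We show that $\mathcal O_n$ is dense.

Let $A_0\in\mathcal K_0$ and $0<\sigma\le1/4$. Since $u^\dagger$ is not sparse, its support contains three indices on which $A_0$ does not depend. Let $x^\dagger,y^\dagger,z^\dagger$ be the corresponding entries, and set

$$L:=\max\{2n,\|u^\dagger\|_\infty\},\qquad\beta^2:=\frac{\tau}{12z^\dagger}.$$

Then $pL$ does not depend on $\tau$, and $aL$ is a fixed positive multiple of $\tau$, whereas $\alpha=\tau^{2-q}=o(\tau)$. We can therefore fix $\alpha<1/n$ so small that (16) holds and $\beta\le\sigma$.

Let $A_1:=A_0\oplus M$, where $M$ acts on the three chosen coordinates and its range is embedded isometrically into the orthogonal complement of the range of $A_0$. Then $A_1\in\mathcal K$ and $\|A_1-A_0\|\le3\sigma$.

For every $A\in\mathcal K$, the iterates started at zero satisfy, by (6),

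$$\alpha\|u^k\|^q\le\mathcal T(u^k)\le\mathcal T(0)\le\|u^\dagger\|^2 .$$

This bound is uniform in $k$ and $A$. If $A$ is close enough to $A_1$, it follows that $\|(A^*A-A_1^*A_1)(u^k-u^\dagger)\|\le\nu$ for all $k$. Lemma 11 then applies to the three chosen coordinates and gives $E(A,\alpha)\ge L/2\ge n$. Hence $A_1\in\mathcal O_n$. Since $\sigma$ can be arbitrarily small, $\mathcal O_n$ is dense.

It remains to treat injectivity. The non-injective elements of $\mathcal K$ form the union over $i,n\in\mathbb N$ of the sets

$$\{A\in\mathcal K:Ah=0\text{ for some }h\text{ with }\|h\|\le1,\ h_i\ge1/n\}.$$

These sets are closed, because the unit ball of $l^2$ is weakly compact. Given $A_0\in\mathcal K_0$, choose an injective $J\in\mathcal K$ whose range is orthogonal to that of $A_0$. Then $(1-t)A_0+tJ\in\mathcal K$ is injective for $0<t<1$. Thus the injective operators form a dense $G_\delta$ subset of $\mathcal K$. By Baire's theorem, its intersection with $\bigcap_n\mathcal O_n$ has the required properties.

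*Item 2.* Since $V$ contains an isometric copy of $l^2$, we may take $V=l^2$. Let $A$ be block diagonal, with a block $M$ on the coordinates $3n-2,3n-1,3n$ for every $n\in\mathbb N$. With $\tau_n:=2^{-n^2}$, choose the parameters of this block as

$$L_n:=n+\|u^\dagger\|_\infty,\qquad\sigma_n:=2^{-n},\qquad\beta_n^2:=\min\Big\{\frac1{16},\frac{\tau_{n+1}}{12u^\dagger_{3n}}\Big\}.$$

As $u_{3n}^\dagger\ge K^{-3n}$, the minimum equals its second entry for large $n$, and $\beta_n\to0$. Hence $A$ is compact and injective, and $\|A\|<1$.

Let $p_n$ and $a_n$ be the values of $p$ and $a$ in the $n$-th block. The lower bound on $u^\dagger$ yields a constant $C'$ such that, for large $n$,

$$p_nL_n\ge e^{-C'n},\qquad a_nL_n\ge\tau_ne^{-C'n}.$$

If $\tau_{n+1}\le\tau\le\tau_n$, then $\alpha\le\tau_n2^{-(1-q)n^2}$. So, for all large $n$, condition (16) holds in the $n$-th block for every such $\tau$. Lemma 11 with $n_k=0$ gives $E(A,\alpha)\ge L_n/2$. The intervals $[\tau_{n+1},\tau_n]$ cover all small positive $\tau$, and the assertion follows. □

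## 3 Summary

For an injective linear problem with a sparse solution, iterative thresholding computes the global minimizer of the non-convex $l^q$ Tikhonov functional from any fixed initial guess, once $\alpha$ and $\delta^{2-q}/\alpha$ are small enough. The linear convergence rate known for global minimizers is therefore attained by the output of the standard algorithm. The same holds for non-linear operators with injective derivative, on a ball in which (2) is satisfied. How small the parameters must be depends on the operator, the solution, and in general the initial guess. Exact sparsity cannot be replaced by any decay condition on the coefficients: for every non-sparse solution and a generic compact injective operator, the limiting error of the iteration started at zero is unbounded as $\alpha\to0$.
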